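# Sharp Limits on Linear Convergence of a Compressed Saddle-Point Algorithm with Coupled Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the attainable convergence rate is studied for CDC-CE, the compressed saddle-point algorithm of Ren, Wang, Wu and Shi for distributed strongly convex optimization with coupled linear equality constraints. The algorithm is run with constant stepsizes and cyclic coordinate compressors, a family that includes uncompressed communication. One explicit number, the *lead* of the compressor, is shown to separate polynomial from superexponential convergence time. If the lead is not positive, the convergence factor is at least $1-2^{-\Omega(n^2)}$ on certain unweighted $n$-agent trees of maximum degree three. If the lead is negative and the compression period is at least two, the algorithm diverges on a three-agent problem, which refutes the convergence theorem stated for it. Both results hold for all stepsizes and almost all initial states. Conversely, once a penalty term that biases the solution is removed, positive lead gives a factor $1-1/\mathrm{poly}$ on every feasible problem with smooth strongly convex local costs. With the same correction, the exponent $n^2$ is exact for period one, on unweighted bounded-degree graphs with uniformly conditioned costs and bounded integer constraint matrices of fixed size.

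## 1. Introduction

Power networks, robot teams and sensor systems often minimize a sum of local costs subject to a balance equation to which many agents contribute. Saddle-point dynamics [2] are a standard tool for such problems. When the cost is smooth and strongly convex in all primal variables, they converge exponentially, with a time constant polynomial in the condition numbers [3].

A coupled equality can be split into local ones by adding an auxiliary variable multiplied by the graph Laplacian [1], [4]. This variable does not enter the cost, so strong convexity is lost and undamped oscillations become possible [5]. The problem itself remains tractable: the known upper and lower complexity bounds for coupled and mixed affine constraints are polynomial in the condition numbers [6], [7].

Communication can be reduced by sending one scalar per round [8] or, more generally, by spatio-temporal (ST) compressors [9]. Compressed gradient descent can diverge when compression errors are not compensated [10], whereas sufficiently accurate quantization of differences preserves linear convergence [11]. Ren, Wang, Wu and Shi [1] combine the Laplacian splitting with ST compression of differences in the algorithm CDC-CE. Their Theorem 2 asserts linear convergence for every ST compressor and suitable stepsizes, without an estimate of the rate.

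In this paper, we determine how far that statement holds, and how far it can be made quantitative, for cyclic coordinate compressors. We assign to each such compressor a lead $\Lambda$ and make two contributions. First, we prove lower bounds valid for all constant stepsizes. If $\Lambda\le0$, the time constant can be $2^{\Omega(n^2)}$ on unweighted trees. If $\Lambda<0$ and the period is at least two, the iterates can diverge. Second, after removing a biased penalty term, we prove converses. The time constant is polynomial whenever $\Lambda>0$. For period one it is $2^{O(n^2)}$ on a class of problems with bounded integer constraints that contains our trees.

The lower bound rests on trees having a Laplacian eigenvector with a nonzero entry of size $2^{-\Omega(n^2)}$. The closest results known to us are the exponential control-energy bounds for networks with few inputs [12], [13] and the eigenvalue gaps of size $2^{-\Omega(n^2)}$ for nonsymmetric integer matrices [14]. As in [14], which builds on Mignotte's polynomials, an exponentially small quantity is raised to a power of order $n$. The stabilizing effect of extrapolation and phase lead on saddle-point methods is known [15], [16]. The cross terms in our Lyapunov functions follow the hypocoercivity method [17].

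**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $y^{(j)}$ is the $j$-th coordinate of $y$, $\mathbf e_1$ is the first basis vector, and $\imath^2=-1$. The Laplacian $L$ acts coordinatewise on stacked vectors.

## 2. Problem Formulation

### 2.1 Distributed Optimization with Coupled Constraints

Consider $n\ge2$ agents on a connected undirected graph whose Laplacian has eigenvalues $0=\theta_1<\theta_2\le\dots\le\theta_n$. Agent $i$ holds $f_i$, $A_i\in\mathbb R^{q\times d}$ and $b_i\in\mathbb R^q$. All agents seek the solution $x^\star$ of
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad\sum_{i=1}^n(A_ix-b_i)=0.\tag{1}$$

**Assumption 1.** Problem (1) is feasible, and each $f_i$ is $\mu$-strongly convex with an $\ell_f$-Lipschitz gradient. □

The Lipschitz condition on the gradient is the one used in the proofs of [1]. Stack the local variables, and put $A=\mathrm{blkdiag}(A_1,\dots,A_n)$ and $f(x)=\sum_if_i(x_i)$. With stepsizes $\eta,\kappa>0$, CDC-CE updates $w=(x,\lambda,\nu,z)$ by
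$$\begin{aligned}
x_{k+1}&=x_k-\kappa\big(Lx_{c,k}+L\lambda_{c,k}+A^T\nu_k+\eta\nabla f(x_k)+\rho A^T(Ax_k-b)\big),\\
\lambda_{k+1}&=\lambda_k+\kappa Lx_{c,k},\\
\nu_{k+1}&=\nu_k+\kappa(Ax_k-b+Lz_{c,k}),\\
z_{k+1}&=z_k-\kappa L\nu_{c,k}.
\end{aligned}\tag{2}$$
The transmitted states come from a filter, in which a compressor $\mathbf C$ acts on each local vector:
$$w_{c,k}=\sigma_k+\mathbf C(w_k-\sigma_k,k),\qquad\sigma_{k+1}=\sigma_k+\kappa_0\mathbf C(w_k-\sigma_k,k).\tag{3}$$
The *convergence factor* of a trajectory is
$$\beta=\limsup_{k\to\infty}\ \max_i\|x_{i,k}-x^\star\|^{2/k}.$$

**Remark 1.** The algorithm in [1] has $\rho=1$. It equals the algorithm with $\rho=0$ applied to the costs $f_i+\|A_ix-b_i\|^2/(2\eta)$, which can have a different constrained minimizer. For example, take $f_1=f_2=\|x\|^2/2$, $A_1=(1,0)$, $A_2=(0,1)$ and $b_1=-b_2=1$. Then $x^\star=0$, but the modified total cost has gradient $(-1,1)/\eta$ there, which is not normal to the constraint. Our upper bounds therefore use $\rho=0$. Our lower bounds hold for both $\rho=0$ and $\rho=1$, on problems where this bias is absent. □

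### 2.2 The Cyclic ST Compressors

A map $\mathbf C$ is an ST compressor if $\|\mathbf C(y,k)\|=O(\|y\|)$ uniformly in $k$ and the system $y_{k+1}=y_k-\kappa_0\mathbf C(y_k,k)$ is uniformly globally exponentially stable [1].

**Definition 1.** Let $P_k$ keep the coordinates $j\equiv k+1\pmod m$ and set the others to zero. The *cyclic compressor* of period $m\ge1$ and gain $c>0$ is $\mathbf C(y,k)=cP_ky$, used with a stepsize $\kappa_0$ such that $\alpha:=c\kappa_0\in(0,2)$. Its *lead* is
$$\Lambda=\frac{c-m}{\alpha}+\frac m2-1.\tag{4}$$
□

The condition on $\alpha$ is exactly the ST property. When $w_k$ is a ramp, $w_{c,k}$ runs on average $\Lambda+\frac12$ rounds ahead of it in steady state. Uncompressed communication is the case $m=c=1$, with $\Lambda=-\frac12$. Sending one coordinate per round, as in [8], is the case $m=d=q$, $c=1$. Every cyclic compressor with $c=1$ has $\Lambda\le-\frac12$.

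## 3. Main Results

### 3.1 Lower Bounds for Compressors without Lead

The pair $(\nu,z)$ in (2) oscillates along the eigenvectors of $L$. It is coupled to the damped variable $x$ only at agents with $A_i\ne0$. We first construct an eigenvector that is barely present at agent 1.

**Lemma 1.** For every large $p$, there is an unweighted tree with $n=18p+12$ vertices and maximum degree three with the following property. Its Laplacian has a simple eigenvalue $\theta\in[\frac12,2]$, separated from the other eigenvalues by an absolute constant, whose unit eigenvector satisfies
$$0<|\phi_1|\le2^{-p^2}.$$

*Proof.* Let $\mathsf P$ be a two-vertex path rooted at one end. Let $\mathsf Y$ be a three-vertex path rooted at one end, with two copies of $\mathsf P$ attached to the other end. Attaching a tree means joining its root by an edge.

Take a path on the vertices $1,\dots,3p+3$, called the spine. Attach

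- a leaf to each of $1,\dots,p$;
- a copy of $\mathsf Y$ to each of $p+1,\dots,2p$;
- nothing to $o=2p+1$, and a copy of $\mathsf P$ to $2p+2$;
- a copy of $\mathsf Y$ to each of the last $p+1$ spine vertices.

The principal submatrix of $L-I$ on $\mathsf P$ is $\left(\begin{smallmatrix}1&-1\\-1&0\end{smallmatrix}\right)$, and its inverse has root entry $0$. On $\mathsf Y$, eliminating the two copies of $\mathsf P$ leaves a tridiagonal matrix with diagonal $(1,1,2)$. Its determinant is $-1$, and its inverse has root entry $-1$. Eliminating these attached trees therefore leaves, on the spine vertices beyond $p$, a tridiagonal matrix $J$ with off-diagonal entries $-1$ and diagonal
$$(\underbrace{3,\dots,3}_{p},1,2,\underbrace{3,\dots,3}_{p},2).$$

*The number $1$ is not an eigenvalue.* Eliminating a diagonal entry $1$ preserves the determinant, lowers both neighboring diagonal entries by one and joins them by $-1$. Two such steps turn $(3,1,2,3)$ into $(1,2)$. Hence $J$ reduces to the diagonal $(1,2,2)$, and $\det J=1$.

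If $(L-I)u=0$, the rows of the first $p$ leaves give $u_1=\dots=u_p=0$. Invertibility of $J$ makes $u$ vanish on the remaining spine and its attached trees. Rows $1,\dots,p$ then make it vanish on the first $p$ leaves.

*At most one eigenvalue is near $1$.* Deleting row and column $o$ from $J$ leaves a matrix $\succeq I$, by diagonal dominance. The same eliminations thus give $\|u\|=O(\|(L-I)u\|)$ whenever $u_o=0$, with an absolute constant. Every two-dimensional subspace contains such a nonzero $u$. So a fixed interval around $1$ contains at most one eigenvalue, counted with multiplicity.

*One eigenvalue is exponentially near $1$.* Put $t=(\sqrt5-1)/2$, so that $1=t+t^2$, $2t=1+t^3$ and $t^2+t^{-2}=3$. The vector
$$(t^{2p},\dots,t^4,t^2,1,t,t^3,\dots,t^{2p+3})$$
is annihilated by all rows of $J$ except the first and the last. Extend it to the copies of $\mathsf P$ and $\mathsf Y$ by solving their rows, and by zero elsewhere. The result satisfies $\|u\|\ge1$ and $\|(L-I)u\|=O(t^{2p})$. Hence some eigenvalue satisfies $0<|\theta-1|=O(t^{2p})$.

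*Its eigenvector decays along the first $p$ vertices.* For $j\le p$, the leaf at $j$ has value $\phi_j/(1-\theta)$. With $\phi_0=0$, row $j$ reads
$$\phi_{j+1}=\Big(\deg j-\theta-\frac1{1-\theta}\Big)\phi_j-\phi_{j-1}.$$
Since $t^{-2}>2$, the coefficient has modulus at least $2^p+1$ for large $p$. By induction $|\phi_{j+1}|\ge2^p|\phi_j|$, so $|\phi_1|\le2^{-p^2}$.

Finally, for large $p$ the principal submatrices of $L-\theta I$ on all attached trees are invertible. Thus $\phi_1=0$ would propagate along the spine and force $\phi=0$. □

On this tree, take $d=q=2$, $b_i=0$ and
$$f_i(x)=\tfrac12x^T\mathrm{diag}(1,4)x,\qquad A_1=\mathrm{diag}(1,2),\qquad A_i=\mathrm{diag}(0,2)\quad(i\ne1).\tag{5}$$

**Theorem 1.** Fix a cyclic compressor with $\Lambda\le0$ and let $\rho\in\{0,1\}$. There is $c_0>0$ such that the following holds for problem (5) for all large $p$. For all $\eta,\kappa>0$, every $\sigma_0$ and almost every $w_0$,
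$$\beta\ge1-2^{-c_0n^2}.$$
Moreover, $\beta>1$ for such initial states if $\kappa\ge2^{-c_0n^2}$. □

When coordinates are sent at different times, there may be no admissible stepsize at all. On the unweighted path $1-2-3$, take $d=q=3$, $b_i=0$ and
$$f_i(x)=\tfrac12x^T\mathrm{diag}(1,1,4)x,\quad A_2=\mathrm{diag}(1,1,2),\quad A_1=A_3=\begin{pmatrix}\epsilon&0&0\\\epsilon&0&0\\0&0&2\end{pmatrix}.\tag{6}$$

**Theorem 2.** Fix a cyclic compressor with $\Lambda<0$ and $m\ge2$, and let $\rho\in\{0,1\}$. There is $\epsilon>0$ such that problem (6) has $\beta>1$ for all $\eta,\kappa>0$, every $\sigma_0$ and almost every $w_0$. □

Problem (6) satisfies Assumption 1, and $\sum_iA_i$ has full rank. Thus Theorem 2 of [1] fails for the compressor that sends one coordinate per round, even after the correction in Remark 1.

### 3.2 Matching Upper Bounds

The next theorem shows that the exponent $n^2$ in Theorem 1 is exact for period one, and in particular for uncompressed communication.

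**Theorem 3.** Let Assumption 1 hold, let $\rho=0$ and $\eta=1$, and use a cyclic compressor with $m=1$. For some $\kappa>0$, every trajectory has $\beta<1$.

If the graph is unweighted and the $A_i$ are integer matrices, $\kappa$ can be chosen so that
$$\beta\le1-2^{-Cn^2}.$$
Here $C$ depends only on the compressor, $d$, $q$, $\mu$, $\ell_f$, $\|A\|$ and the maximum degree. □

Positive lead removes both obstructions. Let $H\ge2$ be an upper bound on
$$n,\ \ \theta_n,\ \ \theta_2^{-1},\ \ \ell_f,\ \ \mu^{-1},\ \ \|A\|,\ \ \big\|\big(\textstyle\sum_iA_i\big)^{\dagger}\big\|,\ \ m,\ \ c,\ \ \alpha^{-1},\ \ (2-\alpha)^{-1},\ \ \Lambda^{-1},$$
where $\dagger$ denotes the pseudoinverse.

**Theorem 4.** Let Assumption 1 hold, let $\rho=0$ and $\eta=1$, and use a cyclic compressor with $\Lambda>0$. There are absolute constants $C_1,C_2$ such that, for $\kappa=H^{-C_1}$, the distance $D_k$ from $(w_k,\sigma_k)$ to the set of equilibria satisfies
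$$D_k^2\le H^{C_2}\big(1-H^{-C_2}\big)^kD_0^2.$$
In particular, $\beta\le1-H^{-C_2}$. □

**Remark 2.** On problem (5), $H$ is polynomial in $n$ for a fixed compressor. By Remark 1, Theorem 4 also applies there with $\rho=1$. Hence CDC-CE, exactly as given in [1], can be tuned to a polynomial time constant on these trees if and only if $\Lambda>0$.

For $\alpha=1$, this condition is $c>m/2+1$. For instance, sending every third coordinate with gain three gives a polynomial time constant, while exact communication gives $2^{\Theta(n^2)}$. The improvement comes from the extrapolation that the gain introduces in (3). □

## 4. Conclusion

In this paper, we have identified the lead as the quantity that governs CDC-CE under cyclic compression. Without positive lead, the time constant can be $2^{\Omega(n^2)}$, and negative lead with period at least two can make every stepsize divergent. With positive lead and without the biased penalty, the time constant is polynomial. Future work may seek the corresponding threshold for nonlinear compressors, and decide whether divergence for all stepsizes also occurs when $\Lambda=0$ and $m\ge2$.

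## Appendix

### A. Proof of Theorem 1

In Appendices A and B, implied constants depend only on the compressor. In both problems $x^\star=0$, and the iteration is linear in $\xi=(w,\sigma)$. We allow complex states. We write $T$ for the period map $\xi_0\mapsto\xi_m$, restricted to an invariant subspace specified later. Parts A.1–A.4 serve both proofs.

#### A.1 Large Stepsizes

In (5) and (6), the network averages of the last coordinates of $x$ and $\nu$ evolve by the matrix
$$\begin{pmatrix}1-4\kappa(\eta+\rho)&-2\kappa\\2\kappa&1\end{pmatrix},$$
independently of the filters. If its spectral radius is at most one, its trace and determinant give $\kappa^2\le\kappa(\eta+\rho)\le1$. Otherwise $\beta>1$ for almost every $w_0$, since each eigenvector has a nonzero first entry. We may therefore assume
$$\kappa\le1,\qquad\kappa\eta\le1.$$
All one-step maps then have norm $O(1)$.

#### A.2 Analysis of the Auxiliary Oscillator

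Let $L\varphi=\vartheta\varphi$ with $\varphi$ a real unit vector, and omit $Ax$ from the update of $\nu$. Each coordinate of $\psi=\varphi^T(\nu\pm\imath z)$ then obeys
$$\psi_{k+1}=\psi_k\mp\imath\kappa\vartheta\psi_{c,k}.$$
We call this scalar, together with its filter state, an *oscillator of frequency* $h=\pm m\kappa\vartheta$.

In a period beginning with a transmission, $\psi_c$ equals $\sigma+c(\psi-\sigma)$ once and $\sigma+\alpha(\psi-\sigma)$ in the other $m-1$ rounds. With $g=(c+(m-1)\alpha)/m$, the period map on $(\psi,\sigma)$ is
$$\begin{pmatrix}1-\imath hg&\imath h(g-1)\\\alpha&1-\alpha\end{pmatrix}.\tag{7}$$
Its characteristic polynomial, which does not depend on where the period begins, is
$$\chi_h(\zeta)=u(u+\alpha)+\imath h(gu+\alpha),\qquad u=\zeta-1.\tag{8}$$
By (4), $(g-1)/\alpha=\frac12+\Lambda/m$.

**Lemma 2.** Let $\Lambda\le0$ and $h>0$. A root $\zeta_0$ of $\chi_h$ of largest modulus satisfies $|\zeta_0|>1$. As $h\to0$,
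$$\zeta_0=1-\imath h+O(h^2),\qquad|\zeta_0|\ge1+\Omega(h^r)$$
for some integer $r\ge2$, and the other root is $1-\alpha+O(h)$. If $\Lambda<0$, one can take $r=2$.

*Proof.* Put $s=(\zeta+1)/(\zeta-1)$, $a_1=2/\alpha-1>0$ and $a_2=2g/\alpha-1$. Then $|\zeta|>1$ means $\operatorname{Re}s>0$, and $\Lambda\le0$ means $a_2\le a_1+1$. The equation $\chi_h=0$ becomes
$$(s+a_2)(s-1)=2\imath(s+a_1)/h,$$
which $s=1$ does not solve.

The real parts of the two roots sum to $1-a_2$, which settles the case $a_2<1$. If $a_2\ge1$, a root $s=\imath\omega$ with $\omega$ real would give $a_1a_2=\omega^2(a_2-1-a_1)\le0$, which is impossible. One root tends to $1$ as $h\to\infty$. By continuity, one root lies in the open right half-plane for every $h>0$.

At $h=0$, the roots of (8) are $1$ and $1-\alpha$, both simple. So $\zeta_0$ is analytic for small $h$, with
$$\zeta_0=1-\imath h-\frac{g-1}{\alpha}h^2+O(h^3),\qquad|\zeta_0|^2=1-\frac{2\Lambda}mh^2+O(h^3).$$
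The real-analytic function $|\zeta_0|^2-1$ is positive for small $h>0$, so it vanishes to a finite order $r$. □

#### A.3 Perturbation of the Period Map

Let $\Pi w=x$.

**Lemma 3.** Consider $w_{k+1}=w_k-\kappa Mw_k-\kappa K(w_{c,k}-w_k)$ with the filter (3) and period map $T'$. Suppose that $K$ and $M-\eta\Pi^T\Pi$ have norm $O(1)$, that $\theta\in[\frac12,2]$, and that $\|(M-\imath\theta)^{-1}\|=O(1)$. There is a constant $\delta>0$ such that
$$\|(T'-\zeta)\xi\|\ge\delta\kappa\|\xi\|\quad\text{whenever}\quad\kappa\le\delta,\quad|\zeta-1+\imath m\kappa\theta|\le\delta\kappa.$$

*Proof.* Suppose $\|\xi_0\|=1$ and $\|\xi_m-\zeta\xi_0\|<\delta\kappa$, with $\delta\le1$. Then $\xi_m-\xi_0=O(\kappa)$.

We have $x_m=(1-\kappa\eta)^mx_0+O(\kappa)$ and $1-(1-\kappa\eta)^m\ge\kappa\eta$. Hence $\kappa\eta x_0=O(\kappa)$, and by induction $w_k-w_0=O(\kappa)$ for $k\le m$.

Next, $\sigma_m-\sigma_0=\alpha(w_0-\sigma_0)+O(\kappa)$. Therefore $w_0-\sigma_0=O(\kappa)$, and $w_{c,k}-w_k=O(\kappa)$ throughout the period.

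Let $\bar w$ be the mean of $w_0,\dots,w_{m-1}$. Summing the updates gives
$$-m\kappa M\bar w+O(\kappa^2)=w_m-w_0=-\imath m\kappa\theta\bar w+O(\delta\kappa).$$
Thus $(M-\imath\theta)\bar w=O(\delta)$, while $\|\bar w\|\ge2^{-1/2}-O(\delta)$. This is impossible for small $\delta$. □

In both proofs, $T$ acts on a space of some dimension $N$ and satisfies $\|T-T_0\|=O(\kappa\epsilon)$. Here $T_0$ is an orthogonal direct sum of oscillators of frequencies $\pm m\kappa\theta$ and one map covered by Lemma 3. Let $\zeta_0$ be the root in Lemma 2 for $h=m\kappa\theta$.

For small $\kappa$, the other oscillator eigenvalues are $\bar\zeta_0$, at distance $\Omega(\kappa)$ from $\zeta_0$, and numbers close to $1-\alpha$. Inverting the $2\times2$ blocks and using Lemma 3 gives constants $\kappa_1,\delta_1>0$ such that
$$\|(T_0-\zeta)^{-1}\|=O(|\zeta-\zeta_0|^{-1})\quad\text{if}\quad\kappa\le\kappa_1,\quad0<|\zeta-\zeta_0|\le\delta_1\kappa.\tag{9}$$

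For $\kappa_1\le\kappa\le1$, Lemma 2 and compactness give $|\zeta_0|\ge1+\Omega(1)$. Multiplying singular values, as in [18], gives
$$|\det(T-\zeta_0)|\le\|T-T_0\|\,\|T-\zeta_0\|^{N-1}.$$
So in this range $T$ has an eigenvalue $\zeta$ within $O(\epsilon^{1/N})$ of $\zeta_0$, and
$$|\zeta|\ge1+\Omega(1)-O(\epsilon^{1/N}).\tag{10}$$

#### A.4 From Eigenvalues to the Primal State

Call an eigenvector of $T$ *visible* if $x_k$ is not identically zero along its trajectory. Let $\zeta\ne0$ be its eigenvalue. We use two facts.

(a) *If the eigenvector is invisible and $\zeta\notin\{1,1-\alpha\}$, then $A^T\nu_k=0$ for all $k$, and its trajectory consists of oscillators of a single frequency.*

Indeed, the filter of $x$ is multiplied by $1-\alpha$ in each period, so it is zero. Then $\lambda$ is constant, hence zero, and its filter is zero too. The update of $x$ now gives $A^T\nu_k=0$. Since $u(u+\alpha)\ne0$, at most one $h$ satisfies $\chi_h(\zeta)=0$.

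(b) *Suppose the eigenvector is visible, and the map $w_0\mapsto\sigma_m$ with $\sigma_0=0$ is invertible on the subspace considered. Then $\beta\ge|\zeta|^{2/m}$ for every $\sigma_0$ and almost every $w_0$.*

Indeed, the states with $\beta<|\zeta|^{2/m}$ form a $T$-invariant linear subspace that misses the eigenvector. If it contained every $(w,0)$, it would contain every $T(w,0)$, and hence all states. So it misses some real $(w,0)$. In the full state space, the exceptional $w_0$ for each fixed $\sigma_0$ therefore lie in a proper affine subspace.

#### A.5 Convergence Factor of CDC-CE on the Trees

Consider the first coordinate of (5), on which $A=\mathbf e_1\mathbf e_1^T$. Restrict all states and filters to
$$\mathcal U=\mathrm{span}\{\mathbf e_1,L\mathbf e_1,L^2\mathbf e_1,\dots\}.$$
This restriction is invariant, and $N\le8n$. The space $\mathcal U$ is spanned by the nonzero projections of $\mathbf e_1$ onto the eigenspaces of $L$. These have distinct eigenvalues and nonzero first entries, and $\phi\in\mathcal U$.

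By (a), every eigenvector of $T$ with $\zeta\notin\{1,1-\alpha\}$ is visible. Otherwise it would be a single oscillator with $\nu_{1,k}\equiv0$, so both $\psi$ and its filter would vanish. Also, $\sigma_0=0$ gives $\sigma_m=\alpha w_0$, so (b) applies.

Put $\epsilon=2^{-p^2}$ and $\hat{\mathbf e}=\mathbf e_1-\phi_1\phi$. Define $T_0$ by replacing the couplings $A^T\nu$ and $Ax$ between $x$ and $\nu$ with $\mathbf e_1\hat{\mathbf e}^T\nu$ and $\hat{\mathbf e}x_1$. Then $\|T-T_0\|=O(\kappa\epsilon)$, and the two oscillators along $\phi$ split off. On the remaining states $\nu,z\perp\phi$, and
$$Mw=\big((L+\eta I+\rho\mathbf e_1\mathbf e_1^T)x+L\lambda+\mathbf e_1\hat{\mathbf e}^T\nu,\ \ -Lx,\ \ -\hat{\mathbf e}x_1-Lz,\ \ L\nu\big).$$

To verify the hypothesis of Lemma 3, let $\|w\|=1$ and $\|(M-\imath\theta)w\|=\tau^2\le1$.

- Taking the real part of the inner product with $w$ gives $\langle x,Lx\rangle\le\tau^2$. Hence $Lx=O(\tau)$, and the second block gives $\lambda=O(\tau)$.
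- Since $|\eta-\imath\theta|\ge\frac12$, the first block shows that $(x_i)_{i\ne1}$ has norm $O(\tau)$. The entry $x_1$ differs from a neighboring entry by at most $\tau$, so $x=O(\tau)$.
- On $\nu,z\perp\phi$, the map $(\nu,z)\mapsto(-Lz,L\nu)$ is normal. By Lemma 1, its spectrum is at distance $\Omega(1)$ from $\imath\theta$. Hence $(\nu,z)=O(\tau)$.

It follows that $\tau=\Omega(1)$, uniformly in $p$ and $\eta$.

If $\kappa\ge\kappa_1$, then (10) gives $\beta>1$ for large $p$, because $\epsilon^{1/(8n)}\to0$.

If $\kappa\le\kappa_1$, take the circle about $\zeta_0$ of radius $B\kappa\epsilon$, where $B$ is a large constant. By (9), for large $p$ no matrix on the segment from $T_0$ to $T$ has an eigenvalue on this circle. So $T$ has an eigenvalue $\zeta$ inside it. This eigenvalue is nonreal if $\kappa_1$ is small, and
$$|\zeta|\ge1+\Omega(\kappa^r)-O(\kappa\epsilon).$$
By (b), $\beta\ge1-O(\epsilon)$. Moreover, $\beta>1$ if $\kappa\ge\epsilon^{1/r}$ and $p$ is large. Since $n=18p+12$, the theorem follows. □

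### B. Proof of Theorem 2

Restrict to states that vanish at agent 2, are opposite at agents 1 and 3, and involve only $x^{(1)},\lambda^{(1)},\nu^{(1)},\nu^{(2)},z^{(1)},z^{(2)}$ and their filters. This subspace is invariant, and $L$ acts on it as $\theta=1$. We describe it by the variables of agent 1 and write $x=x^{(1)}$.

Let $T_0$ be the period map for $\epsilon=0$. It consists of oscillators and of the $(x,\lambda)$ iteration, for which
$$M=\begin{pmatrix}1+\eta&1\\-1&0\end{pmatrix},\qquad\det(M-\imath)=-\imath(1+\eta).$$
Thus $\|(M-\imath)^{-1}\|\le\sqrt5$.

For $\epsilon>0$, each step is perturbed by a map $G$. This map adds $\kappa\epsilon x$ to both $\nu^{(1)}$ and $\nu^{(2)}$, and adds $-\kappa\epsilon(\nu^{(1)}+\nu^{(2)})-2\rho\kappa\epsilon^2x$ to $x$. So A.3 applies, with constants independent of $\epsilon$.

#### B.1 An Unstable Eigenvalue

For $\kappa\ge\kappa_1$ and small $\epsilon$, (10) gives an eigenvalue with $|\zeta|>1$. Now let $\kappa\le\kappa_1$.

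The eigenvalue $\zeta_0$ of $T_0$ is double, with one copy for each $\psi^{(j)}=\nu^{(j)}+\imath z^{(j)}$. Both oscillator blocks are within $O(\kappa)$ of (7) with $h=0$. They therefore have right eigenvectors $v_j=(1,1)+O(\kappa)$ and left eigenfunctionals $l_j=\psi^{(j)}+O(\kappa)$, normalized by $l_j(v_j)=1$. Put $v=v_1-v_2$ and $l=(l_1-l_2)/2$, so that $l(v)=1$.

Let $\Phi$ and $\Phi_0$ be the perturbed and unperturbed transition matrices. Then
$$T-T_0=\sum_{k<m}\Phi(m,k+1)G\Phi_0(k,0)=\sum_{k<m}\Phi_0(m,k+1)G\Phi(k,0).$$
Along $\Phi_0(k,0)v$, we have $x=0$ and $\nu^{(1)}+\nu^{(2)}=O(\kappa)$. Also $l\Phi_0(m,k+1)=(\psi^{(1)}-\psi^{(2)})/2+O(\kappa)$, and $(\psi^{(1)}-\psi^{(2)})G=0$. The two sums thus give
$$(T-\zeta_0)v=O(\kappa^2\epsilon),\qquad l(T-\zeta_0)=O(\kappa^2\epsilon).$$

Let $Q$ and $Q_0$ be the spectral projections of $T$ and $T_0$ for the disc $|\zeta-\zeta_0|<\delta_1\kappa$. Their contour integrals and (9) give $\|Q_0\|=O(1)$ and $\|Q-Q_0\|=O(\epsilon)$. So $Q$ has rank two and $l(Qv)=1+O(\epsilon)$.

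Complete $Qv$ to a basis of the range of $Q$ by a unit vector in $\ker l$. This basis has bounded coordinate functionals. In it, the first row and the first column of $T-\zeta_0$ are $O(\kappa^2\epsilon)$. Whether or not the two Gershgorin discs meet, this $2\times2$ matrix has an eigenvalue of size $O(\kappa^2\epsilon)$.

By Lemma 2 with $r=2$, $T$ then has an eigenvalue with
$$|\zeta|\ge1+\Omega(\kappa^2)-O(\kappa^2\epsilon)>1,$$
for a small $\epsilon$ independent of $\eta$ and $\kappa$.

#### B.2 Divergence of the Primal State

Suppose an eigenvector with $|\zeta|>1$ is invisible. By (a), it consists of two oscillators of the same frequency with $\psi^{(2)}_k=-\psi^{(1)}_k$. Neither sequence vanishes identically, since otherwise the filters would vanish too.

The second coordinate is sent one round after the first. So the second oscillator, shifted by one round, is a trajectory of the first with the same multiplier $\zeta$. The eigenspaces of (7) are one-dimensional, hence $\psi^{(1)}_{k+1}=\omega\psi^{(1)}_k$ for some $\omega$ with $\omega^m=\zeta$. The transmitted state $\psi_{c,k}$ of the first oscillator is then also a nonzero geometric sequence with ratio $\omega$.

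If $m\ge3$, then $\psi_{c,1}=\psi_{c,2}$. This forces $\omega=1$, a contradiction.

If $m=2$, the filter of this oscillator satisfies $\sigma_1=\sigma_2=\omega^2\sigma_0$. Therefore
$$\psi_{c,1}=\omega^2\sigma_0,\qquad\psi_{c,0}=\big(1+(\omega^2-1)/\kappa_0\big)\sigma_0.$$
The ratio is $\omega$ only if $\omega=\kappa_0-1$, so $\zeta$ is real. But by (8), a real root must be $1$ or $1-\alpha$, again a contradiction.

The eigenvector is therefore visible. Starting from $\sigma_0=0$, we have $\sigma_m=\alpha w_0$, except for an extra term $\alpha\kappa\epsilon x_0$ in the filter of $\nu^{(2)}$. This map is invertible, and (b) gives $\beta>1$. □

### C. Proofs of Theorems 3 and 4

Let $\rho=0$ and $\eta=1$. Implied constants and the reciprocals of those in $\Omega(\cdot)$ are now polynomial in $\theta_n$, $\|A\|$, $\ell_f$, $\mu^{-1}$, $m$, $c$, $\alpha^{-1}$ and $(2-\alpha)^{-1}$. We take $\kappa$ below the reciprocal of a sufficiently large polynomial in these quantities.

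#### C.1 Energy Balance over One Period

The KKT conditions of (1) and connectivity provide an equilibrium of (2)–(3), which we move to the origin. Define
$$\begin{aligned}
Sw&=(L\lambda+A^T\nu,\ -Lx,\ -Ax-Lz,\ L\nu),\\
Kw&=(Lx+L\lambda,\ -Lx,\ -Lz,\ L\nu),\\
F(w)&=Sw+\Pi^T\big(Lx+\nabla f(x+\mathbf1\otimes x^\star)-\nabla f(\mathbf1\otimes x^\star)\big).
\end{aligned}$$
Then $S$ is skew-symmetric, $\langle w,F(w)\rangle\ge\mu\|x\|^2$, and
$$w_{k+1}=w_k-\kappa F(w_k)-\kappa Kr_k,\qquad r_k=(cP_k-I)(w_k-\sigma_k).$$
The equilibria are the pairs $(w,w)$ with $w\in\mathcal N:=\ker\Pi\cap\ker S$. Translation by such a pair preserves the dynamics. When estimating one period, we may therefore assume that its initial state $w$ is orthogonal to $\mathcal N$.

Let $E_k$ be the periodic diagonal solution of $E_{k+1}=(I-\alpha P_k)E_k+I$. An entry of $E_k$ equals $m/\alpha-j$ when its coordinate will next be sent in $j$ rounds, $0\le j<m$. Hence
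$$\sum_{k<m}(cP_k-I)E_k=m\big(\Lambda+\tfrac12\big)I.\tag{11}$$

Put $e_k=w_k-\sigma_k+\kappa E_kF(w_k)$. Substitution gives
$$\begin{aligned}
r_k&=(cP_k-I)\big(e_k-\kappa E_kF(w_k)\big),\\
e_{k+1}&=(I-\alpha P_k)e_k-\kappa Kr_k+\kappa E_{k+1}\big(F(w_{k+1})-F(w_k)\big).
\end{aligned}$$
Write $e=e_0$ and $F=F(w)$. Since $\|I-\alpha P_k\|\le1$, induction over $k\le m$ gives $e_k=O(\|e\|+\kappa^2\|w\|)$ and
$$\begin{aligned}
w_k&=w-k\kappa F+O(\kappa\|e\|+\kappa^2\|w\|),\\
e_m&=(1-\alpha)e+O(\kappa\|e\|+\kappa^2\|w\|).
\end{aligned}\tag{12}$$
Inserting these estimates into the sum of the updates and using (11) yields
$$\begin{aligned}
w_m={}&w-m\kappa F+\tfrac{m(m-1)}2\kappa^2SF+m\big(\Lambda+\tfrac12\big)\kappa^2KF\\
&+\Pi^TO(\kappa^2\|w\|)+O(\kappa\|e\|+\kappa^3\|w\|).
\end{aligned}$$

Let $y=\Pi Sw$. From the definitions,
$$F=Sw+O(\|x\|),\qquad K^Tw=-Sw+\Pi^TA^T\nu+O(\|x\|).$$
So each of $\|F\|^2$, $-\langle w,SF\rangle$ and $-\langle w,KF\rangle$ equals $\|Sw\|^2+O(\|w\|(\|x\|+\|y\|))$. In the increment of $\frac12\|w\|^2$, the coefficient of $\kappa^2\|Sw\|^2$ is therefore
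$$\frac{m^2}2-\frac{m(m-1)}2-m\Big(\Lambda+\frac12\Big)=-m\Lambda.$$

Set $U=\frac12\mathrm{dist}(w,\mathcal N)^2+\|e\|^2/\kappa$, and let $\Delta$ denote the increment over a period. By (12), the terms of $\Delta U$ involving $e$ are
$$-\alpha(2-\alpha)\|e\|^2/\kappa+O(\|e\|^2+\kappa\|e\|\|w\|).$$
Young's inequality then gives
$$\begin{aligned}
\Delta U\le{}&-m\kappa\mu\|x\|^2-m\Lambda\kappa^2\|Sw\|^2-\Omega(\kappa^{-1})\|e\|^2\\
&+O\big(\kappa^2\|w\|(\|x\|+\|y\|)+\kappa^3\|w\|^2\big).
\end{aligned}\tag{13}$$

#### C.2 Convergence for Period One

Let $\mathcal O=\bigcap_{j\ge0}\ker\Pi S^j$. Since $S$ is skew-symmetric and preserves $\mathcal O$, this space is the orthogonal sum of $\mathcal N$ and $\mathcal H=S\mathcal O$.

Vectors in $\mathcal H$ have $x=\lambda=0$ and $A^T\nu=0$. Thus $K=S=-K^T$ on $\mathcal H$, and the orthogonal projection onto $\mathcal H^\perp$ commutes with $K$ and $F$. Because $P_k=I$, it maps trajectories to trajectories, and it does not change $x_k$. We may therefore assume that the trajectory lies in $\mathcal H^\perp$. After the translation in C.1, $w\perp\mathcal O$.

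Define
$$\Gamma(w)=\int_0^1\|\Pi\exp(-tS)w\|^2dt,\qquad R(w)=\int_0^1(1-t)\|\Pi\exp(-tS)w\|^2dt.$$
Let $\gamma\in(0,1]$ be the minimum of $\Gamma$ over unit vectors in $\mathcal O^\perp$. The form $R$ is invariant under translation by $\mathcal N$. Integration by parts shows that its derivative in the direction $-Sw$ is $\Gamma(w)-\|x\|^2$.

For $0<\delta\le\frac12$, the function $V=U-\delta R$ lies between $U/2$ and $U$. By (12) and (13),
$$\Delta V\le-\kappa\mu\|x\|^2-\kappa\delta\gamma\|w\|^2-\Omega(\kappa^{-1})\|e\|^2+O\big(\kappa\delta\|x\|\|w\|+\kappa^2\|w\|^2\big).$$
Choose $\delta$ to be a small multiple of $\gamma$, and $\kappa$ a small multiple of $\delta\gamma$. Young's inequality gives $\Delta V\le-\Omega(\gamma^4)V$. Hence $\beta\le1-\Omega(\gamma^4)<1$.

It remains to bound $\gamma$ for integer data. Here $S$ is an integer matrix of bounded norm and of order $N=2n(d+q)$. The matrix
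$$\sum_{j<N}(S^j)^T\Pi^T\Pi S^j$$
is an integer positive semidefinite matrix with kernel $\mathcal O$ and norm $2^{O(N)}$. The product of its nonzero eigenvalues is a positive integer, so each of them is at least $2^{-O(N^2)}$. Consequently, for a unit vector $w\perp\mathcal O$, one of the first $N$ Taylor coefficients of $\Pi\exp(-tS)w$ has norm at least $2^{-O(N^2)}$.

The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ has coefficients of modulus $\sqrt{2l+1}\binom lj\binom{l+j}j\le12^l$. So the $L^2[0,1]$ norm of a polynomial of degree below $N'$ is at least $12^{-N'}$ times the norm of its largest coefficient. For $N'\ge N$, Taylor's theorem now gives
$$\sqrt\gamma\ge12^{-N'}2^{-O(N^2)}-\frac{\|S\|^{N'}}{N'!}.$$
Taking $N'$ to be a large constant multiple of $N^2$ yields $\gamma\ge2^{-O(N^2)}$. This proves Theorem 3. □

#### C.3 Convergence for Positive Lead

Implied constants may now be polynomial in $H$. We first show that
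$$\mathrm{dist}(w,\mathcal N)=O(\tau),\qquad\tau:=\|x\|+\|Sw\|.\tag{14}$$
The last two blocks of $Sw$ place $z$ and $\nu$ within $O(\tau)$ of consensus vectors $\mathbf1\otimes\bar z$ and $\mathbf1\otimes\bar\nu$. Summing the first block over the agents gives $(\sum_iA_i)^T\bar\nu=O(\tau)$. A change of size $O(\tau)$ in $\bar\nu$ makes this expression zero.

Then $A^T(\mathbf1\otimes\bar\nu)$ lies in the range of $L$, so a change of size $O(\tau)$ in $\lambda$ makes the first block zero. Setting $x=0$ produces a point of $\mathcal N$, which proves (14).

By (12) and $\Pi F=y+O(\|x\|)$,
$$\Delta\langle x,y\rangle\le-m\kappa\|y\|^2+O\big(\kappa\|x\|\|w\|+\kappa^2\|w\|^2+\|e\|^2\big).$$
Put $V=U+\kappa^{2/3}\langle x,y\rangle$. This function is invariant under translation by equilibria, and for small $\kappa$ it lies between $U/2$ and $2U$.

Add $\kappa^{2/3}$ times the last inequality to (13), and use
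$$\begin{aligned}
O(\kappa^{5/3})\|x\|\|w\|&\le\tfrac12m\kappa\mu\|x\|^2+O(\kappa^{7/3})\|w\|^2,\\
O(\kappa^2)\|y\|\|w\|&\le m\kappa^{5/3}\|y\|^2+O(\kappa^{7/3})\|w\|^2.
\end{aligned}$$
The result is
$$\Delta V\le-\tfrac12m\kappa\mu\|x\|^2-m\Lambda\kappa^2\|Sw\|^2-\Omega(\kappa^{-1})\|e\|^2+O(\kappa^{7/3})\|w\|^2.$$
Since $\Lambda>0$ and $w\perp\mathcal N$, (14) bounds the first two terms by $-\Omega(\kappa^2)\|w\|^2$. For $\kappa=H^{-C_1}$ with $C_1$ large, it follows that $\Delta V\le-\Omega(\kappa^2)V$.

At the start of each period, $V$ and $D_k^2$ agree up to factors polynomial in $H$. Within a period, $D_k$ grows by at most such a factor, by the estimates in C.1. This proves Theorem 4. □
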